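\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cX}{\mathcal X}
\newcommand{\sd}{\mathsf d}
\newcommand{\bx}{\mathbf x}
\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\partial}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\dist}{dist}

\title{Mean Field Type Control Problems, Analyticity on the Wasserstein Space, and Exponentially Accurate $1/N$-Expansions}
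\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we show that the mean field limit, corrected by a series in $1/N$, describes the $N$-particle control problem up to an exponentially small error. The particles are driven by independent standard Brownian motions, without common noise. The Hamiltonian is analytic in the momentum and the costs are analytic in the measure, but only six spatial derivatives are required, so that pair interactions of finite smoothness are allowed. Suppose that the costs on $\R^n$ satisfy the convexity condition of Bensoussan, Tai and Yam, or are flat convex with bounded gradients. Then the solution of the master equation extends holomorphically to a uniform complex neighbourhood of the Wasserstein space. The $N$-particle value has an expansion whose coefficients grow at most factorially, and truncation at an order proportional to $N$ leaves an error $e^{-cN}$, uniformly in the initial positions. An example shows that factorial growth occurs. We obtain the same accuracy for the closed-loop Nash system with bounded Lasry--Lions monotone couplings and, on the torus without any convexity, near every unique and non-degenerate optimal trajectory.
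\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Background and Our Approach}

A mean field type control problem is the limit of a problem in which a planner steers $N$ interacting particles. Its value $V(t,m)$ solves a Bellman equation on the Wasserstein space, and the linear functional derivative of $V$ solves a master equation. Global classical solutions are known mainly under two kinds of convexity. One is flat convexity, which corresponds to the monotonicity of Lasry and Lions \cite{LL07}; see Cardaliaguet, Delarue, Lasry and Lions \cite{CDLL19} and Chassagneux, Crisan and Delarue \cite{CCD22}. The other is convexity along displacements; see \cite{CCD22}, Gangbo and M\'esz\'aros \cite{GM22}, and Gangbo, M\'esz\'aros, Mou and Zhang \cite{GMMZ22}. Bensoussan, Tai and Yam \cite{BTY23} treated general costs of quadratic growth on $\R^n$ by minimising a strongly convex functional over a Hilbert space of controls, under an explicit inequality between the horizon and the semiconvexity constants. Their article is our starting point.

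A principal use of a classical solution is to compare the limit with the finite system. Inserting it into the $N$-particle equation gives an error of order $1/N$. This was done for the Nash system in \cite{CDLL19} and for control problems by Germain, Pham and Warin \cite{GPW22}. The same idea underlies the central limit theorem of Delarue, Lacker and Ramanan \cite{DLR19}; see Arnese and Lacker \cite{AL26} for sharp propagation of chaos. For non-convex control problems, convergence was proved by Lacker \cite{L17}, and global rates were obtained by Daudin, Delarue and Jackson \cite{DDJ24} and Munoz \cite{M26}. Cardaliaguet, Jackson, Mimikos-Stamatopoulos and Souganidis \cite{CJMS23} recovered the rate $1/N$ in the open and dense region where the minimiser is unique and stable, studied in \cite{BC18,CS23}.

More is known when there is no control. Chassagneux, Szpruch and Tse \cite{CST22} expanded the weak error of McKean--Vlasov particle systems to any finite order, under smoothness assumptions that increase with the order. Hess-Childs and Rowan \cite{HR25} expanded the marginals to every order for bounded kernels. We are not aware of an expansion to all orders for general controlled or competing populations, nor of an exponentially accurate one.

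Our objective is to determine how accurately mean field quantities can describe the finite problem. Let $V^N$ be the $N$-particle value and $m_\bx$ the empirical measure of $\bx\in(\R^n)^N$. We construct functions $V_1,V_2,\dots$, independent of $N$, by successive integrations along the optimal mean field flow, and prove that
\begin{equation}\label{intro}
\sup_{t,\bx}\Big|V^N(t,\bx)-V(t,m_\bx)-\sum_{k=1}^K\frac{V_k(t,m_\bx)}{N^k}\Big|\le\Big(\frac{CK}{N}\Big)^{K+1},\qquad 1\le K\le\theta N .
\end{equation}
The choice $K=\lfloor\theta N\rfloor$ gives the error $e^{-\theta N}$. This is Theorem \ref{thm:control}. It assumes standard idiosyncratic noise, analyticity in the momentum and in the measure, six spatial derivatives, and either the convexity condition of \cite{BTY23} or flat convexity with bounded gradients. The series can diverge factorially, so the growth in $K$ in \eqref{intro} is optimal (Proposition \ref{prop:sharp}). Under the same assumptions, the value at a compactly supported law can be recovered to accuracy $\eps$ from problems with $O(\log(1/\eps))$ particles (Corollary \ref{cor:extra}).

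We prove two counterparts of \eqref{intro}. Theorem \ref{thm:nonconvex} removes convexity, on the torus and near a unique non-degenerate optimal trajectory. Theorem \ref{thm:nash} treats closed-loop Nash equilibria for bounded monotone couplings, which need not derive from a potential.

We now describe the approach. A function $\mathcal V(t,m_\bx)$ solves the $N$-particle Bellman equation if, with $\eps=1/N$,
\begin{equation}\label{DK}
\p_t\mathcal V+\int\Big[\tfrac12\dv_yD_m\mathcal V(m,y)+H\big(y,D_m\mathcal V(m,y)\big)+\tfrac\eps2\tr D^2_{mm}\mathcal V(m,y,y)\Big]m(dy)+F(m)=0 .
\end{equation}
The second-order part is the Dean--Kawasaki generator, which defines a measure-valued process only for $\eps=1/N$ and empirical initial data \cite{KLR19}. We therefore solve \eqref{DK} as a formal series in $\eps$ and estimate its coefficients. This requires derivatives of every order in $m$. They cannot be taken in the Fr\'echet sense on $L^2$, because three such derivatives already exclude non-quadratic potentials, as observed in \cite{BTY23}. We use Hilbert space convexity to invert the linearised optimality system, and then continue the solution holomorphically in a space of distributions.

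Each step of the recursion loses two derivatives in $m$ and one in space. The noise restores the spatial derivative with a factor $(s-t)^{-1/2}$. In a Cauchy--Kovalevskaya argument on linearly shrinking domains, this factor reduces the gain from time integration at order $k$ from $1/k$ to $1/\sqrt k$, which is not enough for \eqref{intro}. Our main device is the weight \eqref{weight}, which includes the stronger norm of the complex characteristic in the distance to the boundary and thereby recovers the gain $1/k$.

Weighted norms of this type go back to Nagumo (see \cite{W85}), and were used for Gevrey estimates in singular perturbation theory in \cite{CRSS00}. We do not treat common or degenerate noise, and we make no claim about Borel summability.

\subsection{Organisation of the Article}
Section \ref{sec:calc} sets up the holomorphic calculus. Section \ref{sec:form} contains the problems, the assumptions and the real theory. Section \ref{sec:reg} proves analyticity and bounds the correctors. Section \ref{sec:exp} proves the expansions. Auxiliary proofs are collected in the Appendix.

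\section{Holomorphic Calculus near the Wasserstein Space}\label{sec:calc}

Positive constants $C,c,\theta$ depend on the data, including $n$ and $T$. Unless stated otherwise, they do not depend on $t,m,N$ or on the order of an expansion. A subscript $t,s,\tau$ or $T$ denotes a time slice, and the dot product is complex bilinear. We use Cauchy's estimates and the implicit function theorem in complex Banach spaces. We also use the fact that a locally bounded map into one of the function spaces below is holomorphic as soon as its point evaluations are.

\subsection{A Complex Neighbourhood of $\cP_2(\R^n)$}
For a complex Banach space $Y$, let $\cA(Y)$ be the space of $C^1$ maps $\phi:\R^n\to Y$ with finite norm $\|\phi\|_\infty+\|D\phi\|_\infty+\operatorname{Lip}(D\phi)$. For finite-dimensional $Y$ we write $\cA$. This is $W^{2,\infty}$, and it is closed under products. Put
\[
\cA_1=\{\phi:\nabla\phi\in\cA\},\qquad[\phi]=\|\nabla\phi\|_\cA,\qquad\dot\cA_1=\cA_1/\text{constants},\qquad\cB=W^{3,\infty}.
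\]
We write $\phi_j\rightharpoonup0$ if $\sup_j[\phi_j]<\infty$ and $\phi_j\to0$ pointwise. Let $E$ be the Banach space of linear functionals $\rho$ on $\cA_1$ that vanish on constants and satisfy $\langle\rho,\phi_j\rangle\to0$ whenever $\phi_j\rightharpoonup0$, with the norm
\[
\|\rho\|=\sup\{|\langle\rho,\phi\rangle|:[\phi]\le1\}.
\]
The set $\cP_2=\cP_2(\R^n)$ lies in the affine space $\delta_0+E$, and $\|m-m'\|\le W_1(m,m')$ on $\cP_2$. Our complex neighbourhoods are the open convex sets
\[
\cD_r=\{m\in\delta_0+E:\dist(m,\cP_2)<r\}.
\]

\subsection{Functionals and Their Derivatives}
Define $\delta'_y\in E^n$ by $\langle\delta'_y,\phi\rangle=\nabla\phi(y)$. By Taylor's formula, $y\mapsto\delta'_y$ belongs to $\cA(E^n)$. If $\Phi$ is a holomorphic $Y$-valued function of $m$, with Fr\'echet derivatives $D\Phi$ and $D^2\Phi$, put
\[
D_m\Phi(m,y)=D\Phi(m)[\delta_y'],\qquad D^2_{mm}\Phi(m,y,y')=D^2\Phi(m)[\delta'_y,\delta'_{y'}].
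\]
These are the Lions derivatives. The Leibniz rule gives
\begin{equation}\label{diag}
\|D_m\Phi(m,\cdot)\|_{\cA(Y)}\le C\|D\Phi(m)\|,\qquad\|y\mapsto D^2_{mm}\Phi(m,y,y)\|_{\cA(Y)}\le C\|D^2\Phi(m)\| .
\end{equation}
For a function $\psi(x,y)$, regarded as the map $y\mapsto\psi(\cdot,y)$, and for $\mu\in\cA^*$ with dual norm $|\mu|_*$, we also have
\begin{equation}\label{diag2}
\|x\mapsto\psi(x,x)\|_\cA\le C\|\psi\|_{\cA(\cA)},\qquad\|x\mapsto\langle\mu,\psi(x,\cdot)\rangle\|_\cB\le C|\mu|_*\|\psi\|_{\cA(\cB)} .
\end{equation}
The first bound holds because $\psi$ is jointly $C^{1,1}$. The second follows by applying $\mu$ to difference quotients in $x$ of order at most three.

Finally, $\bx\mapsto m_\bx=\frac1N\sum_i\delta_{x_i}$ is a $C^2$ map into $\delta_0+E$. Hence
\begin{equation}\label{proj}
D_i\Phi(m_\bx)=\tfrac1ND_m\Phi(m_\bx,x_i),\quad
\Delta_i\Phi(m_\bx)=\tfrac1N\dv_yD_m\Phi(m_\bx,x_i)+\tfrac1{N^2}\tr D^2_{mm}\Phi(m_\bx,x_i,x_i).
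\end{equation}

\subsection{Kolmogorov Equations with Complex Drift}
\begin{lem}[\bf Complex Evolution]\label{lem:kolm}
Let $b=\bar b+\beta$, where $\bar b$ and $\beta$ are continuous on $[t,T]\times\R^n$, $\bar b$ is real, $[\bar b_s]\le M$ and $\|\beta_s\|_\cA\le M$. For $\phi\in\cA+\cA_1$ and $\tau\le T$, the problem
\[
\p_s\psi+\tfrac12\Delta\psi+b\cdot\nabla\psi=0\quad(s<\tau),\qquad\psi_\tau=\phi,
\]
has a unique classical solution $\psi_s=P^b_{s,\tau}\phi$ with bounded gradient. With $C=C(M,n,T)$,
\begin{equation}\label{P}
\|P^b_{s,\tau}\phi\|_\cA\le C\|\phi\|_\cA,\qquad[P^b_{s,\tau}\phi]\le C[\phi],\qquad[P^b_{s,\tau}\phi]\le C(\tau-s)^{-1/2}\|\phi\|_\cA,
\end{equation}
and $P^b_{s,\tau}$ is holomorphic in $\beta$ in the corresponding operator norms. For $m\in\delta_0+E$, the formula
\begin{equation}\label{transport}
\langle m_s,\phi\rangle=\langle m,P^b_{t,s}\phi\rangle
\end{equation}
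defines a continuous curve in $\delta_0+E$. Its modulus of continuity depends only on $m$, $M$, $n$, $T$ and a bound for $\sup_s|\bar b_s(0)|$.
\end{lem}
The proof is in the Appendix. For $s>t$, formula \eqref{transport} also defines $m_s$ as an element of $\cA^*$.

\section{Formulation and Characterisation of the Control Problems}\label{sec:form}
\subsection{Problem Formulation}
Let $w$ be a standard Brownian motion in $\R^n$, and let $\xi$ have law $m\in\cP_2$ and be independent of $w$. For an adapted square integrable control $v$, put $X_s=\xi+\int_t^sv_\tau d\tau+w_s-w_t$. The mean field value is
\[
V(t,m)=\inf_v\Big\{\int_t^T\big[\EE\,l(X_s,v_s)+F(\Law X_s)\big]ds+G(\Law X_T)\Big\}.
\]
In the $N$-particle problem, $dX^i=v^ids+dw^i$ and $X^i_t=x_i$. The Brownian motions are independent, and each control may depend on all of them. Its value is
\[
V^N(t,\bx)=\inf_{v^1,\dots,v^N}\EE\Big\{\int_t^T\Big[\frac1N\sum_il(X^i_s,v^i_s)+F(m_{\mathbf X_s})\Big]ds+G(m_{\mathbf X_T})\Big\}.
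\]
With $H(x,p)=\inf_v\{l(x,v)+v\cdot p\}$, the associated Bellman operator is
\[
\mathcal H^N[\phi]=\p_t\phi+\frac12\sum_i\Delta_i\phi+\frac1N\sum_iH(x_i,ND_i\phi)+F(m_\bx).
\]
In the \emph{control case}, $f(x,m)$ and $g(x,m)$ denote the linear functional derivatives of $F$ and $G$. To cover games, we also allow couplings $f,g$ that are not derivatives.

\subsection{Assumptions}
The following two assumptions, with some $r_0>0$, are always in force.
\begin{itemize}
\item[\textbf{A(i)}] $l$ is $C^2$ with bounded second derivatives, and $l_{vv}\ge\lambda I$ with $\lambda>0$. The function $H$ extends to $\R^n\times\{|\operatorname{Im}p|<r_0\}$, holomorphically in $p$, with bounded continuous derivatives of orders $2$ to $6$ in $(x,p)$.
\item[\textbf{A(ii)}] $f$ and $g$ are real and continuous on $\R^n\times\cP_2$, with bounded continuous $x$-derivatives of orders $2$ to $6$. The maps $m\mapsto f(\cdot,m)-f(\cdot,\delta_0)$ and $m\mapsto g(\cdot,m)-g(\cdot,\delta_0)$ extend to Lipschitz holomorphic maps $\cD_{r_0}\to\dot\cA_1$.
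\end{itemize}
Except in Section \ref{sec:nonconvex}, we also assume one of the following.
\begin{itemize}
\item[\textbf{(D)}] We are in the control case, and $D^2l[(\xi,\zeta),(\xi,\zeta)]\ge\lambda|\zeta|^2-c_l'|\xi|^2$. The functionals $F(\Law X)+\frac{c'}2\EE|X|^2$ and $G(\Law X)+\frac{c_T'}2\EE|X|^2$ are convex on $L^2$ of an atomless probability space, and
\[
c_0:=\lambda-(c_T')_+T-(c_l'+c')_+T^2/2>0 .
\]
\item[\textbf{(L)}] $\int\big(f(x,m)-f(x,m')\big)(m-m')(dx)\ge0$ for all $m,m'\in\cP_2$, and likewise for $g$. The functions $\nabla_xf$, $\nabla_xg$, $H_x(\cdot,0)$ and $H_p(\cdot,0)$ are bounded.
\end{itemize}

\begin{rem}
Condition (D) is the convexity condition of \cite{BTY23}, with the individual terminal cost included in $G$. It holds for every $T$ when the data are convex. Assumption A(i) holds for $l=\frac12|v|^2$. Assumption A(ii) holds for
\[
F(m)=\int h\,dm+\frac12\iint W(x-y)\,m(dx)m(dy)
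\]
whenever $h$ and $W$ have bounded continuous derivatives of orders $2$ to $6$, since $f$ is then affine in $m$. Thus quadratic growth is allowed, and no analyticity in space is needed.
\end{rem}

\subsection{Optimality System and Second Variation}
A \emph{real solution} from $(t,m)\in[0,T]\times\cP_2$ is a pair $(u,(m_s))$ such that $u$ is a classical solution, with bounded Hessian, of
\begin{equation}\label{MFG}
\p_su+\tfrac12\Delta u+H(x,\nabla u)+f(x,m_s)=0,\qquad u_T=g(\cdot,m_T),
\end{equation}
and $m_s$ is the law at time $s$ of the diffusion with drift $b=H_p(x,\nabla u)$ and law $m$ at time $t$.

\begin{prop}[\bf Real Solutions]\label{prop:real}
Under (D) or (L), there is exactly one real solution from each $(t,m)$. It satisfies
\[
\sum_{j=2}^5\|D^ju_s\|_\infty\le C,\qquad|\nabla u_s(0)|^2+\int|x|^2dm_s\le C\Big(1+\int|x|^2dm\Big).
\]
Under (L), also $|\nabla u|\le C$. In the control case, $b$ is an optimal feedback.
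\end{prop}

We set $U(t,x,m)=u_t(x)$ and $p(t,m)=\nabla_xU(t,\cdot,m)$, and call $m_s=m_s^{t,m}$ the \emph{characteristic} from $(t,m)$.

Along a real solution, let $\beta\in L^2:=L^2(m_s(dx)\,ds)$ be a real vector field. Define $\rho_s\in E$ by
\begin{equation}\label{rho}
\langle\rho_s,\phi\rangle=\int_t^s\!\!\int\beta_\tau\cdot\nabla P^b_{\tau,s}\phi\,dm_\tau\,d\tau .
\end{equation}
By \eqref{P}, $\|\rho_s\|\le C\|\beta\|_{L^2}$. Writing $Df$ and $Dg$ for derivatives in $m$, define the second variation
\[
\cQ(\beta)=\int_t^T\!\!\int l_{vv}(x,b)\beta\cdot\beta\,dm_s\,ds+\int_t^T\langle\rho_s,Df(m_s)\rho_s\rangle\,ds+\langle\rho_T,Dg(m_T)\rho_T\rangle .
\]

\begin{lem}[\bf Coercivity]\label{lem:coer}
Under (D) or (L), $\cQ(\beta)\ge c\|\beta\|^2_{L^2}$ along every real solution.
\end{lem}
Both statements are proved in the Appendix.

\section{Analyticity of the Value Function and Growth of the Correctors}\label{sec:reg}
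\subsection{Holomorphic Extension of the Characteristics}

\begin{thm}[\bf Analyticity]\label{thm:an}
Assume A(i), A(ii), and (D) or (L). There is $r\in(0,1)$ such that, for all $t\le s\le T$, the maps
\[
m\mapsto U(t,\cdot,m)-U(t,\cdot,\delta_0)\in\dot\cA_1,\qquad m\mapsto m_s=m^{t,m}_s\in\delta_0+E
\]
extend holomorphically to $\cD_r$, with the following properties.
\begin{itemize}
\item[(a)] The curve $(m_s)$ is given by \eqref{transport}, with a drift that depends holomorphically on $m$ and satisfies the assumptions of Lemma \ref{lem:kolm} with a uniform $M$. If $m_s\in\cD_r$, the characteristic and the drift from $(s,m_s)$ are the restrictions of those from $(t,m)$.
\item[(b)] For $s>t$ and $m,m'\in\cD_r$, we have $|m_s|_*\le C(s-t)^{-1/2}$ and
\[
\|p(t,m)-p(t,m')\|_\cA+\|m_s-m_s'\|+(s-t)^{1/2}|m_s-m'_s|_*\le C\|m-m'\| .
\]
\item[(c)] $p(t,m)(x)$ is continuous in $(t,m,x)$. For each $m$, $\|m^{t,m}_s-m\|\to0$ as $s-t\to0$.
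\item[(d)] $\|D_p^jH(\cdot,p(t,m))\|_\cA\le C^jj!$ for all $j\ge2$.
\end{itemize}
\end{thm}

\begin{proof}
\textbf{Step 1. A fixed point equation.}
Fix $t$ and $\bar m\in\cP_2$. Let $(\bar u,(\bar m_s))$ be the real solution and $\bar b$ its drift, so that $[\bar b_s]\le C$. Let $\cX$ be the Banach space of continuous $q:[t,T]\times\R^n\to\mathbb C^n$ with $\|q\|=\sup_s\|q_s\|_\cA<\infty$. Put
\begin{equation}\label{betagamma}
\beta(q)=H_p(\cdot,\nabla\bar u+q)-H_p(\cdot,\nabla\bar u),\qquad
\gamma(q)=H(\cdot,\nabla\bar u+q)-H(\cdot,\nabla\bar u)-H_p(\cdot,\nabla\bar u)\cdot q .
\end{equation}
Cauchy's estimates in $p$ and Proposition \ref{prop:real} give $\|D^j_pH(\cdot,\nabla\bar u_s)\|_\cA\le C^jj!$ for $j\ge2$. Hence $\beta$ and $\gamma$ are power series in $q$, of lowest degrees one and two, which converge in $\cA$ on a ball of uniform radius.

For $m\in\delta_0+E$, define $m_s$ by \eqref{transport} with $b=\bar b+\beta(q)$. Duhamel's formula gives
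\begin{equation}\label{duh}
\langle m_s-\bar m_s,\phi\rangle=\langle m-\bar m,P^b_{t,s}\phi\rangle+\int_t^s\!\!\int\beta(q)_\tau\cdot\nabla P^b_{\tau,s}\phi\,d\bar m_\tau\,d\tau .
\end{equation}
Thus $m_s$ is holomorphic in $(q,m)$, and $\|m_s-\bar m_s\|\le C(\|q\|+\|m-\bar m\|)$. When the right-hand side is less than $r_0$, define $\Gamma(q,m)=\nabla z$, where
\begin{equation}\label{z}
z_s=P^{\bar b}_{s,T}\big[g(m_T)-g(\bar m_T)\big]+\int_s^TP^{\bar b}_{s,\tau}\big[f(m_\tau)-f(\bar m_\tau)+\gamma(q)_\tau\big]d\tau .
\end{equation}
Additive constants in $f$ and $g$ do not affect $\Gamma$. By \eqref{P}, $\Gamma$ is a holomorphic $\cX$-valued map on a ball about $(0,\bar m)$, with uniform radius and uniform bound, and $\Gamma(0,\bar m)=0$.

The equation $q=\Gamma(q,m)$ holds exactly when $\nabla\bar u+q=\nabla u$, where $u$ solves \eqref{MFG} up to a function of time and $m_s$ is transported by the drift $H_p(x,\nabla u)$. We call such a pair a \emph{complex solution}. These equations do not refer to $\bar m$.

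\textbf{Step 2. Inversion of the linearisation.}
Let $A=D_q\Gamma(0,\bar m)$, and write $H_{pp}$ for $H_{pp}(x,\nabla\bar u)=-l_{vv}(x,\bar b)^{-1}$. By \eqref{duh} and \eqref{z},
\[
(Aq)_s=\nabla P^{\bar b}_{s,T}Dg(\bar m_T)\rho_T+\int_s^T\nabla P^{\bar b}_{s,\tau}Df(\bar m_\tau)\rho_\tau\,d\tau ,
\]
where $\rho$ is given by \eqref{rho} with $\beta=H_{pp}q$. This formula defines a bounded operator $L^2\to\cX$, and it preserves real fields. For real $q$, Fubini's theorem gives
\[
\int_t^T\!\!\int(-H_{pp}q)\cdot(q-Aq)\,d\bar m_s\,ds=\cQ(H_{pp}q)\ge c\|q\|_{L^2}^2 .
\]
By the Lax--Milgram theorem, $I-A$ has a uniformly bounded inverse $B$ on $L^2$. Then $I+AB$ is a uniformly bounded inverse of $I-A$ on $\cX$.

Cauchy's estimates bound the second derivatives of $\Gamma$ uniformly. The implicit function theorem therefore gives uniform constants $r_1,r_2>0$ and $C_1\ge1$ with the following property. For $\|m-\bar m\|<r_1$ there is exactly one fixed point with $\|q\|\le r_2$. It is holomorphic in $m$, and
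\begin{equation}\label{chart}
\|q\|+\sup_s\|m_s-\bar m_s\|\le C_1\|m-\bar m\| .
\end{equation}
The fixed point is the limit of the iteration $q\mapsto q-(I-A)^{-1}(q-\Gamma(q,m))$ started at $0$. If $m\in\cP_2$, all iterates are real. By Proposition \ref{prop:real}, we then obtain the real solution from $(t,m)$.

\textbf{Step 3. Gluing.}
Choose $r<1$ with $4C_1^2r\le\min(r_1,r_2)$. Let $\|m-\bar m\|<r$, and let $(u,(m_s))$ be the solution from Step 2. Suppose that $\|m_s-\mu\|<r$ for some $s\ge t$ and $\mu\in\cP_2$, and let $u^\mu$ be the real solution from $(s,\mu)$.

We have $\|\bar m_s-\mu\|<2C_1r$, and the restriction of $\bar u$ is the real solution from $(s,\bar m_s)$. Applying \eqref{chart} twice gives $\|\nabla u-\nabla u^\mu\|\le3C_1^2r\le r_2$ on $[s,T]$. Hence the restriction of $u$ is the solution from $(s,m_s)$ constructed about $\mu$. With $s=t$, this shows that the extensions are well defined on $\cD_r$. With general $s$, it proves (a).

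By \eqref{P}, $|m_s|_*\le C(s-t)^{-1/2}$ on the ball of radius $r_1$. Cauchy's estimates and the convexity of $\cD_r$ give (b). Cauchy's estimates for \eqref{betagamma} give (d), after decreasing $r$ if necessary.

The second part of (c) follows from Lemma \ref{lem:kolm} and Proposition \ref{prop:real}. For fixed $m$, the derivative $\p_su$ is locally bounded, up to a function of time, and $D^2u$ is bounded, uniformly in $t$. Hence $p(s,m_s)-p(t,m)=\nabla u_s-\nabla u_t\to0$ locally uniformly as $s-t\to0$. Together with (b), this proves the first part of (c).
\end{proof}

\subsection{Differentiation along Characteristics}
For $m\in\cP_2$, put
\[
\cL\Phi(t,m)=\int\Big[\tfrac12\dv_yD_m\Phi(t,m,y)+H_p\big(y,p(t,m)(y)\big)\cdot D_m\Phi(t,m,y)\Big]m(dy).
\]

\begin{prop}[\bf Chain Rule and Bellman Equation]\label{prop:chain}
Make the assumptions of Theorem \ref{thm:an}.
\begin{itemize}
\item[(a)] Let $\Phi$ be bounded and continuous on $[0,T]\times\cD_{r'}$, for some $r'>0$, and holomorphic in $m$. Suppose that $\frac d{ds}\Phi(s,m_s)=\Psi(s,m_s)$ along every real characteristic, with $\Psi$ continuous on $[0,T]\times\cP_2$. Then $\Phi$ is $C^1$ in $t$ on $[0,T]\times\cP_2$, and $\p_t\Phi+\cL\Phi=\Psi$.
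\item[(b)] In the control case, $U$ is the linear functional derivative of $V$, and $V(t,m)-\int U(t,\cdot,\delta_0)\,dm$ extends holomorphically to $\cD_r$. Moreover, $V$ is $C^1$ in $t$, $D_mV=p$, and $V$ solves \eqref{DK} with $\eps=0$.
\end{itemize}
\end{prop}
The proof is in the Appendix.

\subsection{A Weight Adapted to the Flow}
With $\kappa=r/(4T)$, define on $[0,T]\times\cD_r$
\begin{equation}\label{weight}
\sd(t,m)=\frac r2-\sup_{t\le s\le T}\dist(m^{t,m}_s,\cP_2)-\kappa\int_t^T|m_s^{t,m}|_*\,ds,\qquad\Omega=\{\sd>0\}.
\end{equation}
Then $\sd\le1$. By Theorem \ref{thm:an}(b), $\sd$ is Lipschitz in $m$, with some constant $\Lambda\ge1$. It is also continuous in $t$. Indeed, for fixed $m$ and small $t'-t>0$,
\[
0\le\sd(t',m_{t'})-\sd(t,m)\le\sup_{t\le s\le t'}\|m_s-m_{t'}\|+C\sqrt{t'-t},
\]
and Theorem \ref{thm:an}(c) applies. Since $|\mu|_*=1$ for a probability measure $\mu$, we have $\sd\ge r/4$ on $\cP_2$. Therefore
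\[
\sd\ge d_0:=r/8\quad\text{on }[0,T]\times\cD_{r'},\qquad r':=r/(8\Lambda).
\]

For a Banach-space-valued map $\Phi$ on $\Omega$, put
\[
\|\Phi\|_j=\sup_\Omega\sd^{\,j}\|\Phi\| .
\]
These norms decrease in $j$, and the indices add under products. A scalar- or function-valued $\Phi$ is called \emph{admissible} if it is holomorphic in $m$, continuous in $(t,m)$ for fixed spatial variables, and $\|\Phi\|_j<\infty$ for some $j$.

\begin{lem}[\bf Loss and Gain]\label{lem:nagumo}
\leavevmode
\begin{itemize}
\item[(a)] If $\Phi$ is holomorphic in $m$, then $\|D\Phi\|_{j+1}\le C(j+1)\|\Phi\|_j$ for $j\ge0$. If $\Phi$ is admissible, so are $D_m\Phi$ and the diagonal of $D^2_{mm}\Phi$.
\item[(b)] If $(t,m)\in\Omega$, then $(s,m_s)\in\Omega$ and $\sd(s,m_s)\ge\sd(t,m)$ for $s\ge t$. For $j\ge1$,
\[
\int_t^T|m_s|_*\,\sd(s,m_s)^{-j-1}ds\le\frac1{\kappa j}\,\sd(t,m)^{-j}.
\]
\item[(c)] If $S$ is admissible and $\cA$-valued, then $\mathcal IS(t,m)=\int_t^T\langle m_s,S(s,m_s)\rangle\,ds$ is admissible, and
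\[
\|\mathcal IS\|_j\le\frac Cj\|S\|_{j+1}\quad(j\ge1),\qquad(\p_t+\cL)\mathcal IS=-\int S\,dm\quad\text{on }\cP_2 .
\]
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $(t,m)\in\Omega$, so that $m\in\cD_{r/2}$. The ball about $m$ of radius $\sd(t,m)/(\Lambda(j+2))$ lies in $\cD_r$, and on it $\sd\ge\frac{j+1}{j+2}\sd(t,m)$. Since $(\frac{j+2}{j+1})^j\le e$, Cauchy's estimate gives the bound. Continuity of the derivatives follows from Cauchy's formula.

(b) The characteristic stays in $\cD_{r/2}$. By Theorem \ref{thm:an}(a) and \eqref{weight},
\[
\sd(s,m_s)\ge y(s):=\sd(t,m)+\kappa\int_t^s|m_\tau|_*\,d\tau .
\]
The integral in question is thus at most $\kappa^{-1}\int_t^Ty'y^{-j-1}ds$.

(c) The integrand is holomorphic in $m$, and it is continuous in $s>t$ by \eqref{P} and \eqref{girsanov}. The bound follows from (b), and so does the holomorphy of the integral. For $t<t'$,
\[
\mathcal IS(t,m)=\int_t^{t'}\langle m_s,S(s,m_s)\rangle\,ds+\mathcal IS(t',m_{t'}).
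\]
This identity gives continuity in $t$, by (a) and Theorem \ref{thm:an}(b),(c). It gives the equation by Proposition \ref{prop:chain}(a).
\end{proof}

\subsection{The Correctors}
From now on, $\beta(\pi)$ and $\gamma(\pi)$ denote the series \eqref{betagamma} with $p(t,m)$ in place of $\nabla\bar u$. In the control case, set $V_0=V$. For $k\ge1$, set $V_k=\mathcal IS_k$, where
\begin{equation}\label{Sk}
S_k(y)=\tfrac12\tr D^2_{mm}V_{k-1}(y,y)+\sum_{j=2}^k\frac1{j!}\sum_{\substack{k_1+\dots+k_j=k\\k_i\ge1}}D_p^jH\big(y,p(y)\big)\big[D_mV_{k_1}(y),\dots,D_mV_{k_j}(y)\big].
\end{equation}
We have suppressed $(t,m)$. For $k=1$, the first term is read with $D^2_{mm}V_0(x,y)=Dp[\delta'_y](x)$.

\begin{prop}[\bf Factorial Bounds]\label{prop:gevrey}
In the control case of Theorem \ref{thm:an}, the functions $S_k$ and $V_k$, $k\ge1$, are admissible and real on $\cP_2$, and $V_k(T,\cdot)=0$. With $a_k=\|S_k\|_{2k}$,
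\begin{equation}\label{Vk}
\|V_k\|_{2k-1}\le\frac Cka_k,\qquad\|DV_k\|_{2k}\le Ca_k,\qquad\|D^2V_k\|_{2k+1}\le Cka_k .
\end{equation}
For every sufficiently small $\sigma>0$ there is $\theta_0>0$ such that
\begin{equation}\label{major}
\sum_{k=1}^Ka_k\Big(\frac{\theta_0}K\Big)^k\le\sigma\qquad\text{for all }K\ge1 .
\end{equation}
In particular, $|V_k|+\|DV_k\|\le(Ck)^k$ on $[0,T]\times\cD_{r'}$.
\end{prop}

\begin{proof}
By Theorem \ref{thm:an}(b), \eqref{diag} and \eqref{diag2}, $S_1$ is admissible and $a_1\le C$. If $a_k<\infty$, Lemma \ref{lem:nagumo} gives \eqref{Vk}. Insert these bounds into \eqref{Sk}, and use \eqref{diag} and Theorem \ref{thm:an}(d). With $a_0=1$ and some $C_2\ge1$, we obtain inductively
\[
a_k\le C_2ka_{k-1}+\sum_{j\ge2}C_2^j\sum_{\substack{k_1+\dots+k_j=k\\k_i\ge1}}a_{k_1}\cdots a_{k_j}.
\]
Reality also propagates. Indeed, the Lions derivatives at $m\in\cP_2$ are determined by derivatives in the directions $\delta_y-m$, which point into $\cP_2$.

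Fix $K$, and put $\sigma_k=\sum_{i=1}^ka_i(\theta_0/K)^i$, with $\sigma_0=0$. For $k\le K$, summing the recursion gives
\[
\sigma_k\le C_2\theta_0(1+\sigma_{k-1})+\sum_{j\ge2}(C_2\sigma_{k-1})^j .
\]
Let $\sigma\le1/(4C_2^2)$ and $\theta_0=\sigma/(4C_2)$. If $\sigma_{k-1}\le\sigma$, each of the two terms is at most $\sigma/2$. This proves \eqref{major}. Its last term gives $a_K\le(K/\theta_0)^K$, and $\sd\ge d_0$ on $\cD_{r'}$.
\end{proof}

\section{Expansions of Bellman Equations and Nash Systems}\label{sec:exp}
\subsection{The $N$-Particle Bellman Equation}
Write
\[
V^{N,K}(t,\bx)=\sum_{k=0}^KN^{-k}V_k(t,m_\bx).
\]

\begin{thm}[\bf Exponential Accuracy]\label{thm:control}
In the control case, assume A(i), A(ii), and (D) or (L). There are $C,\theta>0$ such that, for all $N$ and all $1\le K\le\theta N$,
\begin{equation}\label{main}
\sup_{[0,T]\times(\R^n)^N}|V^N-V^{N,K}|\le\Big(\frac{CK}N\Big)^{K+1}.
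\end{equation}
The cost of the feedbacks $H_p(x_i,ND_iV^{N,K})$ exceeds $V^N$ by at most twice this bound. For $N\ge1/\theta$ and $K=\lfloor\theta N\rfloor$, the bound is at most $e^{-\theta N}$.
\end{thm}

\begin{proof}
Fix $(t,m)\in[0,T]\times\cP_2$. For complex $\eps$, put $\pi=\sum_{k=1}^K\eps^kD_mV_k$ and
\[
R_K(\eps)=\int\Big[\gamma(\pi)(y)+\frac\eps2\sum_{k=0}^K\eps^k\tr D^2_{mm}V_k(y,y)-\sum_{k=1}^K\eps^kS_k(y)\Big]m(dy).
\]
By Proposition \ref{prop:chain}(b) and Lemma \ref{lem:nagumo}(c), this is the left-hand side of \eqref{DK} for $\mathcal V=\sum_{k\le K}\eps^kV_k$.

Let $\eps_K=\theta_0d_0^2/K$. For $|\eps|\le\eps_K$, \eqref{Vk} and \eqref{major} give $\|\pi\|_\cA\le C\sigma$. We fix $\sigma$ so small that $\gamma(\pi)$ is defined and bounded. The second term of the integrand is at most $C\eps_KK(1+\sigma)$, and the third is at most $\sigma$. Hence $R_K$ is holomorphic and bounded by $C$ on this disc. By \eqref{Sk}, its Taylor coefficients of orders $0,\dots,K$ vanish. The Schwarz lemma yields
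\[
|R_K(\eps)|\le C(|\eps|/\eps_K)^{K+1}.
\]

Take $\eps=1/N$, which is allowed if $\theta\le\theta_0d_0^2$. By \eqref{proj}, $V^{N,K}$ is a $C^{1,2}$ function with Lipschitz gradient and terminal value $G(m_\bx)$, and
\begin{equation}\label{residual}
|\mathcal H^N[V^{N,K}]|\le R:=(CK/N)^{K+1}.
\end{equation}
Apply It\^o's formula to $V^{N,K}$ along any controlled trajectory. Since $l(x,v)+v\cdot p\ge H(x,p)$, every control costs at least $V^{N,K}-TR$. Equality holds in the Hamiltonian inequality for the stated Lipschitz feedbacks, so they cost at most $V^{N,K}+TR$. This proves the first two assertions, with a larger $C$.

Finally, decrease $\theta$ so that $C\theta\le1/e$. Then the bound is at most $e^{-K-1}$, which gives the last assertion.
\end{proof}

The growth in $K$ in \eqref{main} cannot be reduced.

\begin{prop}[\bf Divergence]\label{prop:sharp}
There is a problem with $n=T=1$, $l=\frac12v^2$, $F=0$ and $G$ convex in both senses, satisfying A(i), A(ii) and (D), for which
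\[
|V_{k+1}(0,\delta_0)|\ge\tfrac25\,k!\qquad(k\ge1).
\]
For all $N,K\ge1$, at least one of $V^{N,K}$ and $V^{N,K+1}$ differs from $V^N$ at $(0,\mathbf 0)$ by at least $e^{-N}/(5N)$.
\end{prop}

Theorem \ref{thm:control} can also be used in the other direction, to compute the limit from small populations. For uncontrolled systems, extrapolation at a fixed order was proposed in \cite{CST22}.

\begin{cor}[\bf Logarithmically Many Particles]\label{cor:extra}
Under the assumptions of Theorem \ref{thm:control}, let $m$ have compact support, and put $v_N=\int V^N(t,\bx)\,m^{\otimes N}(d\bx)$. There is an integer $M$, depending on the data and on $m$, such that for every even $L\ge2$,
\[
\Big|V(t,m)-\sum_{j=0}^L(-1)^{L-j}\frac{(L+j)^L}{j!\,(L-j)!}\,v_{M(L+j)}\Big|\le2^{-L}.
\]
\end{cor}
Both statements are proved in the Appendix.

\subsection{Costs without Convexity}\label{sec:nonconvex}
In this subsection the state space is the torus $\mathbb T^n$, and all function spaces consist of periodic functions. We are in the control case and assume only A(i) and A(ii). Then $H$ is uniformly concave in $p$, and $F,G$ are Lipschitz and semiconcave for $W_1$. We use the following known facts.
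\begin{itemize}
\item Optimal flows exist, and each belongs to a real solution of \eqref{MFG} \cite{BC18}.
\item $V$ is continuous, $V^N$ is a classical solution of $\mathcal H^N[V^N]=0$, and $\sup_{t,\bx}|V^N(t,\bx)-V(t,m_\bx)|\to0$ \cite{DDJ24}.
\end{itemize}
The hypothesis of the next theorem is the coercive form of the stability condition in \cite{BC18,CS23,CJMS23}. Working in a tube about the optimal flow follows \cite{CJMS23}.

\begin{thm}[\bf Local Exponential Accuracy]\label{thm:nonconvex}
In this setting, suppose that there is exactly one optimal flow $(\bar m_s)$ from $(t_0,m_0)$, and that $\cQ(\beta)\ge c\|\beta\|_{L^2}^2$ along it. Then there are a neighbourhood $O$ of $\{(s,\bar m_s):t_0\le s\le T\}$ in $[t_0,T]\times\cP(\mathbb T^n)$, correctors $V_k$ on $O$, and constants $C,\theta,N_0$ depending also on this flow, such that
\[
|V^N-V^{N,K}|(t,\bx)\le\Big(\frac{CK}N\Big)^{K+1}+e^{-\theta N}
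\]
whenever $N\ge N_0$, $1\le K\le\theta N$ and $(t,m_\bx)\in O$.
\end{thm}

\begin{proof}
\textbf{Step 1. Local correctors.}
The derivative bounds for case (L) in Part 1 of the proof of Proposition \ref{prop:real} do not use monotonicity. They therefore hold for all real solutions on the torus. Coercivity on $[t,T]$, for $t\ge t_0$, follows by extending $\beta$ by zero. Steps 1 and 2 of the proof of Theorem \ref{thm:an} thus apply about each $(t,\bar m_t)$, with uniform constants. Uniqueness of the small fixed point gives the restriction property. Hence (a)--(d) of that theorem hold on $\{\|m-\bar m_t\|<r\}$.

For small $r$, every optimal flow from a probability measure in this set is the one just constructed. Otherwise there would be optimal solutions $u^j$ from $(t_j,m_j)$ with
\[
t_j\to t,\qquad\|m_j-\bar m_{t_j}\|\to0,\qquad\|\nabla u^j-\nabla\bar u\|>r_2 .
\]
By the derivative bounds, a subsequence converges, uniformly in time with values in $C^3$, to a real solution from $(t,\bar m_t)$. This solution is optimal because $V$ is continuous. Concatenating it with $(\bar m_s)_{s\le t}$ gives an optimal flow from $(t_0,m_0)$. By uniqueness the limit is $\bar u$, a contradiction.

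Replace $\dist(m_s,\cP_2)$ by $\|m_s-\bar m_s\|$ in \eqref{weight}. The proofs of Proposition \ref{prop:chain}, Lemma \ref{lem:nagumo}, Proposition \ref{prop:gevrey} and \eqref{residual} use only the properties just established. They give \eqref{residual} on a compact tube
\[
\Sigma=\{(t,m)\in[t_0,T]\times\cP(\mathbb T^n):\|m-\bar m_t\|\le r'\}.
\]
For small $\theta$, they also give $|V^{N,K}-V|+|ND_iV^{N,K}-p(x_i)|\le C/N$ there, uniformly in $K\le\theta N$.

\textbf{Step 2. A barrier.}
Let $(e_j)$ enumerate the non-constant real trigonometric monomials, normalised by $[e_j]=1$. Put $\Psi(\rho)=\sum_j2^{-j}\langle\rho,e_j\rangle^2$ and
\[
\chi(t,m)=\Psi(m_T-\bar m_T)+\int_t^T\Psi(m_s-\bar m_s)\,ds .
\]
The function $\chi$ is bounded, continuous, and holomorphic in $m$. By Proposition \ref{prop:chain}(a), $(\p_t+\cL)\chi\le0$ on $\Sigma$. On $\Sigma$ it is non-negative and vanishes exactly when $m=\bar m_t$. By compactness there is $c_1>0$ such that $\chi\ge2c_1(1+T)$ on the lateral boundary $\{\|m-\bar m_t\|=r'\}$.

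For $\eta>0$, put
\[
\psi(t,\bx)=\eta\big[\chi(t,m_\bx)-c_1(1+t)\big],\qquad\Theta=\frac1N\log\big(1+e^{N\psi}\big).
\]
Let $L^N=\p_t+\frac12\sum_i\Delta_i+\sum_iH_p(x_i,ND_iV^{N,K})\cdot D_i$, and let $C_3$ bound $|H_{pp}|$. By \eqref{proj} and Step 1,
\[
L^N\psi\le\eta(-c_1+C/N),\qquad N|D\psi|^2\le C\eta^2 .
\]
With $h=e^{N\psi}/(1+e^{N\psi})\in(0,1)$, the chain rule gives
\[
L^N\Theta+C_3N|D\Theta|^2\le h\big[L^N\psi+(C_3+1)N|D\psi|^2\big]\le0,
\]
provided that $\eta$ is fixed small and $N$ is large. By Taylor's formula for $H$ and \eqref{residual},
\[
\mathcal H^N\big[V^{N,K}+\Theta+R(T-t)\big]\le0\le\mathcal H^N\big[V^{N,K}-\Theta-R(T-t)\big].
\]

At $t=T$ we have $V^N=V^{N,K}$ and $\Theta\ge0$. On the lateral boundary, $\Theta\ge\psi\ge\eta c_1\ge|V^N-V^{N,K}|$ for large $N$, by uniform convergence. The maximum principle gives $|V^N-V^{N,K}|\le TR+\Theta$ whenever $(t,m_\bx)\in\Sigma$. On $O=\{\|m-\bar m_t\|<r',\ \chi<c_1/2\}$ we have $\Theta\le e^{-N\eta c_1/2}$. Decreasing $\theta$ completes the proof.
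\end{proof}

\subsection{The Closed-Loop Nash System}
We return to $\R^n$. Player $i$ now has running cost $l(x_i,v)+f(x_i,m_\bx)$ and terminal cost $g(x_i,m_\bx)$. As in \cite{DLR19}, the empirical measure includes player $i$. The Nash system is
\begin{equation}\label{nash}
\p_tv^i+\frac12\sum_j\Delta_jv^i+H(x_i,D_iv^i)+\sum_{j\ne i}H_p(x_j,D_jv^j)\cdot D_jv^i+f(x_i,m_\bx)=0,
\end{equation}
with $v^i(T,\bx)=g(x_i,m_\bx)$. The equilibrium feedbacks are $H_p(x_i,D_iv^i)$.

\begin{thm}[\bf Exponential Accuracy for Games]\label{thm:nash}
Assume A(i), A(ii) and (L). Assume also that $H(\cdot,0)$ is bounded, and that the extensions of $f$ and $g$ come from bounded holomorphic maps $\cD_{r_0}\to\cB$. Then there are functions $U_0=U,U_1,U_2,\dots$ and constants $C,\theta,N_0$, with $|U_k|\le(Ck)^k$ for $k\ge1$, such that the following holds.

For $N\ge N_0$, system \eqref{nash} has a unique bounded classical solution with bounded gradient. For $1\le K\le\theta N$, the functions $u^i(t,\bx)=\sum_{k=0}^KN^{-k}U_k(t,x_i,m_\bx)$ satisfy
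\[
\max_i\|v^i-u^i\|_\infty+\frac1N\max_{i,j}\|D_jv^i-D_ju^i\|_\infty\le\Big(\frac{CK}N\Big)^{K+1}.
\]
For $K=\lfloor\theta N\rfloor$, the right-hand side is at most $e^{-\theta N}$.
\end{thm}

\begin{proof}
\textbf{Step 1. The equation for the correction.}
Real solutions are now bounded in $\cB$. By \eqref{z} and \eqref{P}, $U(t,\cdot,m)$ is a bounded holomorphic $\cB$-valued function on $\cD_r$. It is pointwise continuous in $t$, by the argument used for Theorem \ref{thm:an}(c). Proposition \ref{prop:chain}(a), applied for each $x$, gives the master equation
\[
\p_tU+\cL U+\tfrac12\Delta_xU+H(x,p)+f=0 .
\]
For $\mathcal U=U+Z$, put
\[
Q(x)=D_m\mathcal U(x,m,x),\qquad J(x)=\dv_xD_m\mathcal U(x,m,y)\big|_{y=x},\qquad\pi=\nabla_xZ+\eps Q .
\]
Let $\eps=1/N$ and $v^i=\mathcal U(t,x_i,m_\bx)$. Then $D_iv^i=(p+\pi)(x_i)$, and $D_jv^i=\eps D_m\mathcal U(x_i,m_\bx,x_j)$ for $j\ne i$. Using \eqref{proj} and subtracting the master equation, we find that the left-hand side of \eqref{nash} is the value at $(x_i,m_\bx)$ of
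\begin{equation}\label{Zeq}
\p_tZ+\cL Z+\tfrac12\Delta_xZ+H_p(x,p)\cdot\nabla_xZ+\mathsf KZ+\mathsf R(x)+\int\mathsf S(x,y)\,m(dy),
\end{equation}
where
\begin{align*}
\mathsf KZ(x)&=\int\big(H_{pp}(\cdot,p)\nabla Z\big)(y)\cdot D_mU(x,m,y)\,m(dy),\\
\mathsf R&=\gamma(\pi)-\eps\beta(\pi)\cdot Q+\eps J,\\
\mathsf S(x,y)&=\big(\beta(\pi)-H_{pp}(\cdot,p)\nabla Z\big)(y)\cdot D_mU(x,m,y)\\
&\quad+\beta(\pi)(y)\cdot D_mZ(x,m,y)+\tfrac\eps2\tr D^2_{mm}\mathcal U(x,m,y,y).
\end{align*}
Insert $Z=\sum_{k\ge1}\eps^kU_k$. The coefficients $\mathsf R_k$ and $\mathsf S_k$ of $\eps^k$ involve only $U_0,\dots,U_{k-1}$. If these are admissible and $\cB$-valued, then by \eqref{diag} and \eqref{diag2}, $\mathsf R_k$ is $\cA$-valued and $\mathsf S_k$ is $\cA(\cB)$-valued.

\textbf{Step 2. Construction of $U_k$.}
Let $(t,m)\in\Omega$, with characteristic $(m_s)$ and drift $b$. Consider
\[
z_s=\int_s^TP^b_{s,\tau}\Big[\mathsf K_\tau z_\tau+\mathsf R_k(\tau,m_\tau)+\langle m_\tau,\mathsf S_k(\tau,m_\tau)\rangle\Big]d\tau,\qquad t\le s\le T,
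\]
where $\mathsf K_\tau$ is $\mathsf K$ at $(\tau,m_\tau)$, and $m_\tau$ acts on the variable $y$. By \eqref{diag2}, $\|\mathsf K_\tau\|_{\cB\to\cB}\le C|m_\tau|_*$, and $\int_t^T|m_\tau|_*d\tau\le C$. By \eqref{P}, Picard iteration converges to a unique bounded $\cB$-valued solution, which is holomorphic in $m$.

Set $U_k(t,\cdot,m)=z_t$. By uniqueness, $z_s=U_k(s,\cdot,m_s)$. As in Lemma \ref{lem:nagumo}(c), this gives continuity in $t$. On $\cP_2$ the function $U_k$ is real, and Proposition \ref{prop:chain}(a) shows that the coefficient of $\eps^k$ in \eqref{Zeq} vanishes. Gronwall's inequality and Lemma \ref{lem:nagumo}(b) give
\begin{equation}\label{ak}
a_k:=\|U_k\|_{2k}\le C\Big(\|\mathsf R_k\|_{2k}+\frac1k\|\mathsf S_k\|_{2k+1}\Big).
\end{equation}

\textbf{Step 3. Factorial bounds.}
Put $a_0=\|U\|_0$. Lemma \ref{lem:nagumo}(a) gives
\[
\|DU_i\|_{2i+1}\le C(i+1)a_i,\qquad\|D^2U_i\|_{2i+2}\le C(i+1)^2a_i .
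\]
Fix $K$, put $\eps=\theta_0/K$ and $\sigma_k=\sum_{i=1}^ka_i\eps^i$, and let $k\le K$. Suppose that $\sigma_{k-1}+\theta_0$ is small. We multiply \eqref{ak} at order $i$ by $\eps^i$, sum over $i\le k$, and estimate the contributions.
\begin{itemize}
\item The coefficients of order $i$ in $\eps Q$ and $\eps J$ have $\|\cdot\|_{2i}$-norm at most $Cia_{i-1}$. Their weighted sums are at most $C\theta_0$. The weighted sum of the coefficients of $\pi$ up to order $k-1$ is therefore at most $\varpi=C(\sigma_{k-1}+\theta_0)$.
\item By Theorem \ref{thm:an}(d), $\mathsf R$ contributes at most $C(\varpi^2+\theta_0)$. So does the first term of $\mathsf S$, because $\beta(\pi)-H_{pp}\nabla Z$ equals $\eps H_{pp}Q$ plus terms of degree at least two in $\pi$.
\item In the second term of $\mathsf S_i$, a factor $D_mU_j$ with $1\le j<i$ costs $C(j+1)a_j$. The factor $j+1$ is absorbed by $1/i$, so the contribution is at most $C\varpi\sigma_{k-1}$.
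\item The last term contributes at most $C\sum_{i\le k}ia_{i-1}\eps^i\le C\theta_0$.
\end{itemize}
Thus $\sigma_k\le C(\theta_0+\sigma_{k-1}^2)$. For small $\sigma$ and suitable $\theta_0$, induction gives \eqref{major}. Hence $a_k\le(Ck)^k$.

Now truncate $Z$ at order $K$, and let $\eps$ be complex with $|\eps|\le\theta_0d_0^2/K$. On $\cP_2$, the same estimates bound $\mathsf R$, $\mathsf S$ and their Taylor polynomials of degree $K$ by $CK$. Expression \eqref{Zeq} is therefore holomorphic in $\eps$, bounded by $CK$, and vanishes to order $K+1$ at $0$.

By the Schwarz lemma, the functions $u^i$ satisfy \eqref{nash} up to an error at most $R=(CK/N)^{K+1}$. They satisfy the terminal condition exactly. After decreasing $\theta$, we also have, for $1\le K\le\theta N$,
\begin{equation}\label{ubounds}
R\le CN^{-2},\qquad|u^i|+|D_iu^i|\le C,\qquad|D_ju^i|\le C/N\quad(j\ne i).
\end{equation}

\textbf{Step 4. Stability and existence.}
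The energy estimate in this step is adapted from \cite{CDLL19}. By Duhamel's formula and contraction in $C_b^1$, system \eqref{nash} has a unique bounded classical solution with bounded gradient near $T$. It continues backwards as long as its gradient stays bounded.

Put $e^i=v^i-u^i$. Let $[t_1,T]$ be an interval on which the solution exists and $\mathsf g:=\max_{i,j}\sup|D_je^i|\le1$. The drifts $b_j=H_p(x_j,D_jv^j)$ are then bounded by $C$. Subtracting the equations and using \eqref{ubounds}, we get
\begin{equation}\label{diffeq}
\Big|\p_te^i+\frac12\sum_j\Delta_je^i+\sum_jb_j\cdot D_je^i\Big|\le C|D_ie^i|+\frac CN\sum_j|D_je^j|+R .
\end{equation}
Start the diffusion $\mathbf X$ with drifts $b_j$ from any $(t,\bx)$ with $t\ge t_1$, and put
\[
y(s)=\max_i\EE\Big[|e^i(s,\mathbf X_s)|^2+\int_s^T|D_ie^i(\tau,\mathbf X_\tau)|^2d\tau\Big].
\]
It\^o's formula for $|e^i|^2$, \eqref{diffeq} and Young's inequality give
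\[
y(s)\le\tfrac12y(s)+C\int_s^Ty(\tau)\,d\tau+CR^2 .
\]
By Gronwall's inequality, $|e^i(t,\bx)|\le CR$.

Next, \eqref{diffeq} bounds $|(\p_t+\frac12\sum_j\Delta_j)e^i|$ by $CN\mathsf g+R$. The heat semigroup satisfies $\|De^{h\Delta/2}\phi\|_\infty\le h^{-1/2}\|\phi\|_\infty$ in every dimension. Duhamel's formula on $[t,(t+h)\wedge T]$, together with $e^i(T)=0$, therefore gives
\[
\mathsf g\le Ch^{-1/2}R+2\sqrt h\,(CN\mathsf g+R).
\]
Choosing $\sqrt h=1/(4CN)$ yields $\mathsf g\le CNR\le C/N$.

For large $N$, this improves the assumption $\mathsf g\le1$ to $\mathsf g\le\frac12$. The map $t\mapsto e^i(t)\in C_b^1$ is continuous, since $e^i$ solves a heat equation with bounded source and zero terminal value. The solution and both estimates therefore extend to $[0,T]$. The last assertion follows by taking $C\theta\le1/e$ and $N_0\ge1/\theta$.
\end{proof}

\section{Appendix}
\subsection{Proof of Statements in Section 2}
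\subsubsection{Proof of Lemma \ref{lem:kolm}}
Let $X$ be the diffusion with drift $\bar b$ started from $x$ at time $s$. Since the noise is additive, its $x$-derivatives of orders one to three are bounded by a deterministic constant. (One may mollify $\bar b$ and $\phi$ first.) Differentiating $P^{\bar b}_{s,\tau}\phi(x)=\EE\phi(X_\tau)$ gives the first two bounds in \eqref{P} for $\beta=0$. The third follows by differentiating twice the Bismut--Elworthy--Li formula \cite{EL94},
\[
\nabla P^{\bar b}_{s,\tau}\phi(x)=\frac1{\tau-s}\,\EE\Big[\phi(X_\tau)\int_s^\tau(\nabla_xX_{s'})^\top dw_{s'}\Big].
\]

For general $\beta$, consider
\[
\psi_s=P^{\bar b}_{s,\tau}\phi+\int_s^\tau P^{\bar b}_{s,s'}(\beta_{s'}\cdot\nabla\psi_{s'})\,ds' .
\]
In the seminorm $[\,\cdot\,]$, this is a Volterra equation with kernel at most $C\|\beta_{s'}\|_\cA(s'-s)^{-1/2}$. Its Neumann series converges for every bounded $\beta$, both in the supremum norm and with the weight $(\tau-s)^{1/2}$. This proves the last two bounds in \eqref{P} and the holomorphic dependence. Substitution into the integral gives the first bound. The source is continuous and Lipschitz in $x$ for $s'<\tau$, so $\psi$ is a classical solution.

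For any classical solution with bounded gradient, It\^o's formula gives
\begin{equation}\label{girsanov}
\psi_s(x)=\EE\Big[\phi(X_\tau)\exp\Big(\int_s^\tau\beta\cdot dw-\frac12\int_s^\tau\beta\cdot\beta\,ds'\Big)\Big],
\end{equation}
where $\beta$ is evaluated along $X$. The complex exponential is bounded in $L^2$. This proves uniqueness. It also shows that $P^b$ preserves $\rightharpoonup$, so that $m_s\in\delta_0+E$.

For $s<s'$ and $[\phi]\le1$, the equation gives $|P^b_{s,s'}\phi-\phi|\le C'(s'-s)(1+|x|)$, where $C'$ also depends on $\sup|\bar b(0)|$. By \eqref{girsanov}, a bound of the same form holds for $P^b_{t,s'}\phi-P^b_{t,s}\phi$. Along any sequence of such data with $s'-s\to0$, these differences therefore converge to $0$ in the sense of $\rightharpoonup$. Applying $m$ gives the modulus of continuity. \hfill$\blacksquare$

\subsection{Proof of Statements in Section 3}
Let $X,\xi\in L^2$ and $\mu=\Law X$, and define $\rho\in E$ by $\langle\rho,\phi\rangle=\EE[\nabla\phi(X)\cdot\xi]$. Taylor's formula gives
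\[
\|\Law(X+h\xi)-\mu-h\rho\|\le h^2\EE|\xi|^2 .
\]
In particular, $Df(\mu)\rho$ is real. Differentiating the monotonicity or the convexity inequality along this curve gives
\begin{align}
\langle\rho,Df(\mu)\rho\rangle&\ge0&&\text{under (L)},\label{infL}\\
\EE[D_x^2f(X,\mu)\xi\cdot\xi]+\langle\rho,Df(\mu)\rho\rangle&\ge-c'\,\EE|\xi|^2&&\text{under (D)}.\label{infD}
\end{align}
Multiplying $\xi$ by an independent symmetric sign makes $\rho=0$. Under (D) it follows that $D^2_xf(\cdot,\mu)\ge-c'I$ on the support of $\mu$. By continuity and the density of measures of full support, this holds everywhere. The same statements hold for $g$, with $c_T'$ in place of $c'$.

\subsubsection{Proof of Proposition \ref{prop:real}}
The arguments are standard; see \cite{LL07,CD18,BTY23}. We recall them to check the uniformity of the bounds.

\textbf{Part 1. The backward equation for a given continuous flow.}
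The Pontryagin system of \eqref{MFG} has Lipschitz coefficients. It is uniquely solvable on an interval whose length depends only on their Lipschitz constants and on that of the terminal gradient \cite{D02}. Its decoupling field inherits the spatial smoothness of the coefficients, and is the gradient of a classical solution $u$. The field $q=\nabla u$ solves
\[
\p_sq+\tfrac12\Delta q+\big(H_p(x,q)\cdot\nabla\big)q+H_x(x,q)+\nabla f=0 .
\]
For $j=2,3,4$, the differentiated equation is linear in $D^jq$, with zeroth-order coefficients and source controlled by $Dq,\dots,D^{j-1}q$. Hence a bound on $Dq=D^2u$ gives global existence and, by Gronwall's inequality, all the higher bounds.

Under (D), verification gives $u_s(x)=\min_vJ(x,v)$, where $J$ is the individual cost with the flow frozen. The gradient of $J$ is Lipschitz on $\R^n\times L^2$. For $\xi_\tau=\int_s^\tau\dot\xi$, we have
\begin{equation}\label{poinc}
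\EE|\xi_T|^2\le T\|\dot\xi\|^2_{L^2},\qquad\|\xi\|^2_{L^2}\le\tfrac12T^2\|\dot\xi\|_{L^2}^2 .
\end{equation}
Thus $J$ is $c_0$-strongly convex in $v$. The minimiser, and hence $\nabla u_s$, is Lipschitz in $x$ with a constant independent of the flow.

Under (L), $|H_x|+|H_p|\le C(1+|p|)$. Gronwall's inequality along the optimal diffusion gives $|q|\le C$. Duhamel's formula for the heat semigroup then gives
\[
\|Dq_s\|_\infty\le C+C\int_s^T(\tau-s)^{-1/2}\big(1+\|Dq_\tau\|_\infty\big)d\tau,
\]
so that $\|Dq\|_\infty\le C$.

\textbf{Part 2. The coupled system.}
Under (D), \eqref{poinc} shows that the mean field cost is $c_0$-strongly convex on the Hilbert space of controls, as in \cite[Section 3]{BTY23}. It has a unique minimiser, characterised by the first-order condition. This is also the first-order condition of the strongly convex individual problem in which the flow is frozen at the law of the state. Real solutions therefore correspond exactly to minimisers.

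Comparing the gradient at the minimiser with the gradient at $v=0$ bounds the squared $L^2$-norm of the control by $C(1+\int|x|^2dm)$. The same bound follows for $X_s$ and for the adjoint $\nabla u_s(X_s)$. The Hessian bound then gives it for $\nabla u_s(0)$.

Under (L), the drifts from Part 1 are uniformly bounded and Lipschitz. Schauder's theorem, on a convex set of flows that are uniformly H\"older in time and have bounded second moments, gives existence. For two solutions, the Lasry--Lions identity and the uniform concavity of $H$ give
\[
\int_t^T\!\!\int|\nabla u-\nabla u'|^2\,d(m_s+m'_s)\,ds\le0,
\]
which implies uniqueness. In the control case, $F$ and $G$ are flat convex, so they lie above their linearisations along $(m_s)$. Since $b$ minimises the linearised cost, it is optimal. \hfill$\blacksquare$

\subsubsection{Proof of Lemma \ref{lem:coer}}
Let $X$ be the diffusion of the real solution. Let $\xi$ solve $\dot\xi=\nabla b(X)\xi+\beta(X)$ with $\xi_t=0$. By variation of constants and the Markov property, \eqref{rho} reads $\langle\rho_s,\phi\rangle=\EE[\nabla\phi(X_s)\cdot\xi_s]$. Under (L), \eqref{infL} gives $\cQ(\beta)\ge\lambda\|\beta\|_{L^2}^2$.

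Assume (D), put $M=D^2u$, and write $B[\zeta]^2$ for $B[\zeta,\zeta]$. Differentiating \eqref{MFG} twice gives, for each fixed vector $\zeta$,
\[
(\p_s+\tfrac12\Delta+b\cdot\nabla)M[\zeta]^2+D^2H[(\zeta,M\zeta)]^2+D_x^2f[\zeta]^2=0 .
\]
By the definition of $H$, the minimum of $\nu\mapsto D^2l[(\zeta,\nu)]^2+2M\zeta\cdot\nu$ equals $D^2H[(\zeta,M\zeta)]^2$, and is attained at $\nu=\nabla b\,\zeta$. Hence
\[
D^2l[(\xi,\dot\xi)]^2+2M\xi\cdot\dot\xi=D^2H[(\xi,M\xi)]^2+l_{vv}\beta\cdot\beta .
\]
It\^o's formula for $M_s(X_s)[\xi_s]^2$ now yields
\[
\EE\int_t^Tl_{vv}\beta\cdot\beta\,ds=\EE\int_t^T\Big(D^2l[(\xi,\dot\xi)]^2+D^2_xf[\xi]^2\Big)ds+\EE\,D^2_xg[\xi_T]^2 .
\]
By (D), \eqref{infD} and \eqref{poinc}, $\cQ(\beta)\ge c_0\|\dot\xi\|_{L^2}^2$. Since $\nabla b$ is bounded, $\|\beta\|_{L^2}\le C\|\dot\xi\|_{L^2}$. \hfill$\blacksquare$

\subsection{Proof of Statements in Section 4}
\subsubsection{Proof of Proposition \ref{prop:chain}}
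\textbf{Part 1. Proof of (a).}
A real characteristic is continuous in $W_2$. By It\^o's formula it is $C^1$ in $\delta_0+E$, with
\[
\dot m_s=\int\big(\tfrac12\dv_y\delta'_y+b_s(y)\cdot\delta'_y\big)m_s(dy).
\]
Therefore
\[
\Phi(t+h,m)-\Phi(t,m)=\int_t^{t+h}\Big(\Psi(s,m_s)-D\Phi(t+h,m_s)[\dot m_s]\Big)ds .
\]
By Cauchy's formula, $D\Phi(t,m)[\rho]$ is jointly continuous in $(t,m,\rho)$. The right derivative in $t$ thus exists and equals the continuous function $\Psi-\cL\Phi$. This proves (a).

\textbf{Part 2. Proof of (b).}
Let $m,m'\in\cP_2$. Use the optimal feedback from $(t,m)$ with the initial law $m'$, and call the resulting flow $\mu_s$. By \eqref{P}, $\|\mu_s-m_s\|\le C\|m'-m\|$. By A(ii),
\[
\Big|F(\mu_s)-F(m_s)-\int f(\cdot,m_s)\,d(\mu_s-m_s)\Big|\le C\|m'-m\|^2,
\]
and likewise for $G$. Since $u_t(x)$ is the individual cost of this feedback, we obtain
\[
V(t,m')\le V(t,m)+\int U(t,\cdot,m)\,d(m'-m)+C\|m'-m\|^2 .
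\]
Exchanging $m$ and $m'$ and using Theorem \ref{thm:an}(b) gives
\begin{equation}\label{C11}
\Big|V(t,m')-V(t,m)-\int U(t,\cdot,m)\,d(m'-m)\Big|\le C\|m'-m\|^2 .
\end{equation}
Thus $U$ is the linear functional derivative of $V$. Up to a function of $t$, the difference $V(t,m)-\int U(t,\cdot,\delta_0)\,dm$ equals
\[
\int_0^1\big\langle m-\delta_0,\ U(t,\cdot,\delta_0+h(m-\delta_0))-U(t,\cdot,\delta_0)\big\rangle\,dh,
\]
which is holomorphic on the convex set $\cD_r$.

Restrictions of real solutions are optimal, so $\frac d{ds}V(s,m_s)=-\int l(x,b_s)\,dm_s-F(m_s)$. The computation of Part 1 applies to $V$, with its linear part differentiated by It\^o's formula. Indeed, $D_mV=p$ and $\nabla_yp$ are continuous, and the latter is bounded. Since $l(x,b)+b\cdot p=H(x,p)$, we obtain \eqref{DK} with $\eps=0$. \hfill$\blacksquare$

\subsection{Proof of Statements in Section 5}
\subsubsection{Proof of Proposition \ref{prop:sharp}}
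Let $\zeta(y)=\frac12(y+\arctan y)$. On the strip $|\operatorname{Im}y|<\frac12$ we have $\operatorname{Re}\zeta'\ge\frac12$. Hence $\zeta$ is injective there, and its inverse $y(z)$ is defined on $|\operatorname{Im}z|<\frac14$. Put $\varphi(z)=\frac12(y(z)^2-z^2)$. Then
\[
\varphi''=\frac1{\zeta'(y)^2}+\frac{y^2}{(1+y^2)^2\,\zeta'(y)^3}-1 .
\]
This is bounded on the strip. It is non-negative on $\R$, where $\frac12\le\zeta'\le1$. Thus $G(m)=\varphi(\int x\,dm)$ is convex in both senses, and A(i), A(ii) and (D) hold.

The function $e^{-NV^N}$ solves the backward heat equation. With $\mathcal N$ a standard normal variable, the substitution $z=\zeta(y)$ gives
\[
e^{-NV^N(0,\mathbf 0)}=\sqrt{\frac N{2\pi}}\int e^{-Ny(z)^2/2}dz=\frac12+\frac12\,\EE\frac1{1+\mathcal N^2/N}\sim1+\sum_{k\ge1}\alpha_k\Big(-\frac1N\Big)^k,
\]
where $\alpha_k=\frac12(2k-1)!!$. Write $\log(1+\sum_k\alpha_kx^k)=\sum_k\ell_kx^k$ as formal series. By Theorem \ref{thm:control} and the uniqueness of asymptotic expansions, $|V_{k+1}(0,\delta_0)|=|\ell_k|$.

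Differentiating the formal identity gives
\[
\ell_k=\alpha_k-\sum_{j=1}^{k-1}\frac jk\,\ell_j\alpha_{k-j}.
\]
The sequence $(\alpha_k)$ is log-convex, so $\alpha_j\alpha_{k-j}\le\alpha_1\alpha_{k-1}=\alpha_k/(4k-2)$ for $1\le j<k$. By induction, $\frac78\alpha_k\le\ell_k\le\alpha_k$. In particular, $\ell_k\ge\frac25k!$.

The truncations of orders $K$ and $K+1$ therefore differ by at least $\frac25K!\,N^{-K-1}\ge\frac2{5N}e^{-N}$. One of them is at distance at least half of this from $V^N(0,\mathbf 0)$. \hfill$\blacksquare$

\subsubsection{Proof of Corollary \ref{cor:extra}}
Constants in this proof may depend on $m$. Let $L=2K$ and $N\ge K/\theta$. Let $\rho_N=\frac1N\sum_i(\delta_{\xi_i}-m)$, with independent $\xi_i$ of law $m$. Then $\|\rho_N\|\le C$. Put
\[
\Phi_0(\rho)=V(t,m+\rho)-V(t,m)-\int U(t,\cdot,m)\,d\rho,\qquad\Phi_k(\rho)=V_k(t,m+\rho)\quad(k\ge1).
\]
The linear term has mean zero at $\rho=\rho_N$.

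By Propositions \ref{prop:chain} and \ref{prop:gevrey}, these functions extend holomorphically to $\|\rho\|<r'$. They are bounded by $B_0=C$ and $B_k=(Ck)^k$, both on this ball and, using \eqref{C11}, at all values of $\rho_N$. Let $T_k$ be the Taylor polynomial of $\Phi_k$ of degree $K$. Cauchy's estimates, applied separately for $\|\rho_N\|<r'/2$ and $\|\rho_N\|\ge r'/2$, give
\[
|\Phi_k(\rho_N)-T_k(\rho_N)|\le3B_k\big(2\|\rho_N\|/r'\big)^{K+1}.
\]

The expectation of a continuous homogeneous polynomial of degree $j\ge1$ in $\rho_N$ is a polynomial in $1/N$ of degree at most $j$, without constant term. To see this, expand the multilinear form and group equal indices. Every term in which some index occurs only once has mean zero.

For small $\theta$ we have $\sum_{k\le K}B_kN^{-k}\le C$. Theorem \ref{thm:control} therefore gives a polynomial $\Pi$, independent of $N$ and of degree at most $L$, such that $\Pi(0)=V(t,m)$ and
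\[
|v_N-\Pi(1/N)|\le(CK/N)^{K+1}+C^{K+1}\EE\|\rho_N\|^{K+1}.
\]
We have $\EE\|\rho_N\|\le\EE W_1(m+\rho_N,m)\to0$. The bounded differences inequality gives
\[
\big(\EE\|\rho_N\|^{K+1}\big)^{1/(K+1)}\le\EE\|\rho_N\|+C\sqrt{K/N}.
\]
Hence there is an integer $M$, independent of $L$, such that $|v_N-\Pi(1/N)|\le(8e)^{-L}$ for all $N\ge ML$.

The coefficients in the statement are the Lagrange weights that express $\Pi(0)$ through the values of $\Pi$ at $1/(M(L+j))$, $0\le j\le L$. Their absolute values sum to at most $(2L)^L2^L/L!\le(4e)^L$. The total error is thus at most $2^{-L}$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{AL26} M. Arnese and D. Lacker. Sharp propagation of chaos for mean field Langevin dynamics, control, and games. arXiv:2603.10988, 2026.
\bibitem{BTY23} A. Bensoussan, H. M. Tai and S. C. P. Yam. Mean field type control problems, some Hilbert-space-valued FBSDEs, and related equations. arXiv preprint, May 2023.
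\bibitem{BC18} A. Briani and P. Cardaliaguet. Stable solutions in potential mean field game systems. \emph{NoDEA} 25, 2018.
\bibitem{CRSS00} M. Canalis-Durand, J.-P. Ramis, R. Sch\"afke and Y. Sibuya. Gevrey solutions of singularly perturbed differential equations. \emph{J. Reine Angew. Math.} 518, 2000.
\bibitem{CDLL19} P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions. \emph{The Master Equation and the Convergence Problem in Mean Field Games}. Princeton University Press, 2019.
\bibitem{CJMS23} P. Cardaliaguet, J. Jackson, N. Mimikos-Stamatopoulos and P. E. Souganidis. Sharp convergence rates for mean field control in the region of strong regularity. arXiv:2312.11373, 2023.
\bibitem{CS23} P. Cardaliaguet and P. E. Souganidis. Regularity of the value function and quantitative propagation of chaos for mean field control problems. \emph{NoDEA} 30, 2023.
\bibitem{CD18} R. Carmona and F. Delarue. \emph{Probabilistic Theory of Mean Field Games with Applications I--II}. Springer, 2018.
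\bibitem{CCD22} J.-F. Chassagneux, D. Crisan and F. Delarue. A probabilistic approach to classical solutions of the master equation for large population equilibria. \emph{Mem. Amer. Math. Soc.} 280, 2022.
\bibitem{CST22} J.-F. Chassagneux, L. Szpruch and A. Tse. Weak quantitative propagation of chaos via differential calculus on the space of measures. \emph{Ann. Appl. Probab.} 32, 2022.
\bibitem{DDJ24} S. Daudin, F. Delarue and J. Jackson. On the optimal rate for the convergence problem in mean field control. \emph{J. Funct. Anal.} 287, 2024.
\bibitem{D02} F. Delarue. On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case. \emph{Stochastic Process. Appl.} 99, 2002.
\bibitem{DLR19} F. Delarue, D. Lacker and K. Ramanan. From the master equation to mean field game limit theory: a central limit theorem. \emph{Electron. J. Probab.} 24, 2019.
\bibitem{EL94} K. D. Elworthy and X.-M. Li. Formulae for the derivatives of heat semigroups. \emph{J. Funct. Anal.} 125, 1994.
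\bibitem{GM22} W. Gangbo and A. R. M\'esz\'aros. Global well-posedness of master equations for deterministic displacement convex potential mean field games. \emph{Comm. Pure Appl. Math.} 75, 2022.
\bibitem{GMMZ22} W. Gangbo, A. R. M\'esz\'aros, C. Mou and J. Zhang. Mean field games master equations with nonseparable Hamiltonians and displacement monotonicity. \emph{Ann. Probab.} 50, 2022.
\bibitem{GPW22} M. Germain, H. Pham and X. Warin. Rate of convergence for particle approximation of PDEs in Wasserstein space. \emph{J. Appl. Probab.} 59, 2022.
\bibitem{HR25} E. Hess-Childs and K. Rowan. Higher-order propagation of chaos in $L^2$ for interacting diffusions. \emph{Probab. Math. Phys.} 6, 2025.
\bibitem{KLR19} V. Konarovskyi, T. Lehmann and M.-K. von Renesse. Dean--Kawasaki dynamics: ill-posedness vs.\ triviality. \emph{Electron. Commun. Probab.} 24, 2019.
\bibitem{L17} D. Lacker. Limit theory for controlled McKean--Vlasov dynamics. \emph{SIAM J. Control Optim.} 55, 2017.
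\bibitem{LL07} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.} 2, 2007.
\bibitem{M26} S. Munoz. The optimal rate of convergence in mean field control via recoupled shadow flows. arXiv:2607.11062, 2026.
\bibitem{W85} W. Walter. An elementary proof of the Cauchy--Kowalevsky theorem. \emph{Amer. Math. Monthly} 92, 1985.
\end{thebibliography}

\end{document}
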